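\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hs}{\mathrm{HS}}
\newcommand{\cH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Learning the Kernel of Any Two-layer Mean-field Network\\
in Polynomial Time from Diverse Tasks with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first layer of a two-layer mean-field network defines a kernel, and training the network amounts to learning this kernel.
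The known guarantees for general first layers need exponential time, and for a single task polynomial time is ruled out by cryptographic assumptions.
We show that this obstacle disappears when the first layer is shared by diverse tasks.
For Gaussian inputs and tanh or ReLU neurons, the kernel of \emph{every} first-layer distribution can be learned to $L^2$ error $\eps$ from $d\cdot\mathrm{poly}(1/\eps)$ noisy examples in $\mathrm{poly}(d,1/\eps)$ time.
We assume no bound on the width, the rank, the intrinsic dimension or the distance from initialization.
Two examples per task suffice, and so does a fixed set of $\mathrm{poly}(1/\eps)$ tasks.
Noise does not inflate the degrees of freedom of the learned kernel, and on new tasks it obeys the bias--variance bound of the true kernel up to a logarithm.
In contrast, on the Boolean cube the same problem is as hard as learning parities with noise.
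\end{abstract}

\section{Introduction}
A two-layer network in the mean-field regime is a kernel machine whose kernel is trained.
\citet{ts24} made this precise.
Once the second layer is optimized out, the risk is a convex functional of the distribution $\mu$ of first-layer weights, and the mean-field Langevin dynamics (MFLD) selects one of the induced kernels $k_\mu$.
With $O(d\log d)$ examples in dimension $d$, the network then learns classes on which every fixed kernel needs far more.
Their motivating question was whether the optimal kernel can be learned, and whether it can be learned without being distorted by noise.

The computational side of this question is not settled by their analysis, in which the running time is exponential in the inverse regularization strength.
For a single task, no polynomial bound should be expected.
Two-layer networks are cryptographically hard to learn even under Gaussian inputs \citep{szb21,lzz24}.

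However, \citet{ts24} formulate their theory for many tasks that share the first layer, and their analysis of label noise needs a full-rank condition on these tasks.
Task diversity is usually regarded as a statistical resource.
The efficient algorithms that exploit it assume a narrow first layer or a low-dimensional subspace, whereas a mean-field first layer has infinitely many neurons that may point in all directions.
This leads to the following question:
\begin{quote}
\emph{Do diverse tasks make the optimal kernel learnable in polynomial time, whatever the first layer is?}
\end{quote}
We show that the answer is yes for Gaussian inputs and no for Boolean inputs.
\begin{itemize}
\item For Gaussian inputs, we learn the optimal kernel in time polynomial in both $d$ and $1/\eps$, for every distribution of tanh or ReLU neurons with biases (Theorem~\ref{thm:main}).
The number of examples is linear in $d$, which is optimal.
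Diversity holds for any $\mathrm{poly}(1/\eps)$ tasks of bounded norm after a small random perturbation of their second layers (Corollary~\ref{cor:smoothed}).
\item The noise may have an unknown law that depends on the input.
The learned kernel has essentially no more degrees of freedom than the noiseless one.
It learns every function in the RKHS of $k_\mu$ at a rate independent of $d$, including functions that are hard to learn on their own (Theorem~\ref{thm:transfer}).
\item For uniform inputs on $\{\pm1\}^d$, the same guarantee would give a polynomial-time algorithm for noisy parities (Theorem~\ref{thm:cube}).
\end{itemize}
Our algorithm is a spectral method that raises the degree of the features one step at a time.
It is not the MFLD, and its features are not themselves neurons.
The exponents are universal constants, which we have not tried to make small.

\subsection{Related Works}
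\paragraph{Mean-field Analysis}
The convergence theory of \citet{nws22} and \citet{chizat22} rests on a log-Sobolev constant, and the general bounds on it are exponentially small at low temperature.
For the two-timescale objective with regularization strength $r$, \citet{wmc24} reach a fixed relative accuracy in time $\exp(O(r^{-1}\log r^{-1}))$ by annealing.

\paragraph{Multi-task Learning}
The statistical role of task diversity was studied by \citet{tjj20}.
\citet{gklw19} and \citet{bjw19} recover multi-output ReLU networks in polynomial time under nondegeneracy conditions, when the width is at most both the dimension and the number of outputs.
\citet{collins24} analyze gradient training on tasks that depend on a few common coordinates.
Multiplying two labels of one task to remove the noise is a standard device \citep{ymw05,kong20}.

\paragraph{Positive Networks and Implicit Tensors}
The closest single-task problem is to learn a positive sum of $k$ ReLUs under Gaussian inputs.
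\citet{dk24} solve it in time $\mathrm{poly}(d,k)2^{\mathrm{poly}(1/\eps)}$, and \citet{zheng26} and \citet{ddwz26} recently obtained fully polynomial time.
We also rely on positivity.
In our setting it comes from squaring the tasks, so it survives signed weights, arbitrary biases and odd activations.

We take the idea of compressing a moment tensor one mode at a time from \citet{ll22} and \citet{dk24}, who truncate at the number of components.
Similar sweeps are used to learn matrix product states \citep{cramer10,bakshi24}.
Our features are a discrete form of the iterated integrals of \citet{ito51}, evaluated by the dynamic program used for signatures \citep{ko19}.
To these tools we add an error analysis in operator norm, which removes the width.
We also prove, by counting sign changes, that the Hermite spectrum of a tanh neuron has no gaps, uniformly in its weight and bias.

\subsection{Notations}
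Let $\gamma=N(0,I_d)$.
The symbol $\|\cdot\|$ denotes the Euclidean or $L^2$ norm, and $\|\cdot\|_\op,\|\cdot\|_\hs,\|\cdot\|_1$ denote the operator, Hilbert--Schmidt and trace norms.
We write $f\otimes f$ for the operator $g\mapsto\langle f,g\rangle f$, and $A+r$ for $A+rI$.
The degrees of freedom of $A\succeq0$ are $d_r(A)=\tr[A(A+r)^{-1}]$.
The Hermite polynomials $H_j$ are orthonormal under $N(0,1)$.
The density of $N(0,v)$ is $\varphi_v$, and $\varphi=\varphi_1$.
The letters $c,C$ denote positive universal constants that may change from line to line.
Running times count real arithmetic operations, with cubic cost for an eigendecomposition.

\section{Problem Settings}
\subsection{The Kernel of a Mean-field First Layer}
A neuron with parameter $w=(u,b)$ is either
\[
h_w(x)=\tanh(u\cdot x+b),\quad w\in\R^{d+1},
\qquad\text{or}\qquad
h_w(x)=\max\{u\cdot x+b,0\},\quad \|w\|\le1 .
\]
A first layer is an arbitrary probability distribution $\mu$ of neurons.
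Its kernel and the associated operator on $L^2(\gamma)$ are
\[
k_\mu(x,x')=\int h_w(x)h_w(x')\,d\mu(w),\qquad
\Sigma_\mu=\int h_w\otimes h_w\,d\mu(w).
\]
We have $\tr\Sigma_\mu\le1$.
The RKHS $\cH_\mu$ consists of the networks $f=\int a(w)h_w\,d\mu(w)$, and $\|f\|_{\cH_\mu}$ is the least possible $\|a\|_{L^2(\mu)}$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rkhs}
f\otimes f\preceq\|f\|_{\cH_\mu}^2\Sigma_\mu .
\end{equation}

\subsection{Tasks and the Optimal Kernel}
A task is a law of $(x,y)$ with $x\sim\gamma$, and its target is $f(x)=\E[y\mid x]$.

\begin{assumption}\label{ass:data}
The learner receives independent \emph{pairs}.
Each pair is obtained by drawing a task from a fixed distribution and then drawing two independent examples $(x,y),(x',y')$ from it.
The labels are scaled so that $\E[y^4]\le1$, where the expectation includes the task.
\end{assumption}

Nothing else is assumed about the noise, so binary labels are allowed.
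The setting of \citet{ts24}, in which every input is labeled for $T$ fixed tasks, is a special case: take two unused inputs and one task chosen uniformly at random.

The \emph{task kernel} and its operator are
\[
k^\circ(x,x')=\E[f(x)f(x')],\qquad K=\E[f\otimes f],\qquad \tr K\le1 .
\]
This is the optimal kernel in two standard senses.
It maximizes the alignment $\E\langle f,\Sigma f\rangle/\|\Sigma\|_\hs$ over all kernel operators $\Sigma$.
Under noise of constant variance, ridge regression with $k^\circ$ also has the smallest task-averaged risk among predictors that are linear in the labels.
Note that $\|\Sigma-K\|_\hs$ is the $L^2(\gamma\otimes\gamma)$ distance between the two kernels.

\subsection{Task Diversity}
\begin{definition}
A first layer $\mu$ is \emph{$(\kappa,\lambda)$-covered} if $\Sigma_\mu\preceq\kappa K+\lambda$.
The tasks are \emph{$(\kappa,\lambda)$-diverse over $\mu$} if in addition $K\preceq\kappa\Sigma_\mu+\lambda$.
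\end{definition}

The first inequality says that the tasks use all of the first layer.
By \eqref{eq:rkhs}, the second holds whenever $\E\|f\|_{\cH_\mu}^2\le\kappa$.
For example, let each target be $m^{-1/2}\sum_{i\le m}\pm h_{w_i}$ with independent signs and $w_i\sim\mu$.
Then $K=\Sigma_\mu$ for every $m$.
As another example, let $f_t=\sum_{i\le k}A_{ti}h_{w_i}$ for $t\le T$, and let $\mu$ be uniform on the $w_i$.
These tasks are $(\kappa,0)$-diverse if the eigenvalues of $(k/T)A^\top A$ lie in $[1/\kappa,\kappa]$.
Here $k$ may far exceed $d$, and the neurons need not be separated.

\section{Learning the Kernel in Polynomial Time}\label{sec:main}
\subsection{Main Result}
\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ with the following property.
Suppose Assumption~\ref{ass:data} holds.
Let $\kappa\ge1$, $\eps\in(0,1/2]$ and $\lambda=(\eps/\kappa)^{C_0}$.
The algorithm of Section~\ref{sec:alg} uses at most $d/\lambda$ pairs and $d^3/\lambda$ operations.
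It returns a positive semidefinite kernel $\hat k$, given by at most $1/\lambda$ features that can be evaluated in $d/\lambda$ operations.
With probability at least $1-\eps$, its operator $\hat\Sigma$ has the following properties.
\begin{enumerate}
\item[(i)] If the tasks are $(\kappa,\lambda)$-diverse over some $\mu$, then $\|\hat\Sigma-K\|_\hs\le\eps$.
\item[(ii)] For all $(\kappa,\lambda)$-covered $\mu$ simultaneously, $\Sigma_\mu\preceq\kappa\hat\Sigma+\eps$.
\item[(iii)] We have $\tr\hat\Sigma\le\tr K+\eps$, and $d_r(\hat\Sigma)\le d_r(K)+\eps/r$ for all $r>0$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.
Parts (ii) and (iii) do not require the targets to be networks.
Whatever else the tasks contain, the algorithm captures every first layer that they cover.

A number of tasks that depends on neither the dimension nor the width is enough.

\begin{corollary}\label{cor:smoothed}
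Let $\mu$ be any first layer, $R\ge1$, $\tau\in(0,1]$ and $\eps\in(0,1/2]$.
Let $f_1^\circ,\dots,f_T^\circ$ be any functions with $\|f_t^\circ\|^2_{\cH_\mu}\le R$, and put $K^\circ=\frac1T\sum_tf_t^\circ\otimes f_t^\circ$.
Suppose task $t$ has target $f_t^\circ+\tau\xi_t$, where the $\xi_t$ are independent centered Gaussian processes with covariance $k_\mu$.
Suppose its noise has fourth moment at most $1$.
If $T\ge(R/(\tau\eps))^C$, then from $d(R/(\tau\eps))^C$ examples one can compute in polynomial time a kernel with
\[
\|\hat\Sigma-(K^\circ+\tau^2\Sigma_\mu)\|_\hs\le\eps
\]
with probability at least $1-\eps$.
In particular, for $f_t^\circ=0$ and $\tau=1$ one learns $k_\mu$.
\end{corollary}

This is proved in Appendix~\ref{app:smoothed}.
Adding $\tau\xi_t$ is the infinite-width form of adding independent Gaussian noise to the second layer.

\subsection{The Algorithm}\label{sec:alg}
Accuracy $\eps$ requires Hermite polynomials of degree $\mathrm{poly}(1/\eps)$.
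There are exponentially many of these, even after the dimension is reduced to $\mathrm{poly}(1/\eps)$.
We therefore have to select a few of their linear combinations and evaluate them without expanding them.

For the evaluation, we split each input into $N$ independent pieces.
Draw independent $\zeta_1,\dots,\zeta_N\sim\gamma$, let $\bar\zeta$ be their average, and put
\[
g_s=x/\sqrt N+\zeta_s-\bar\zeta\qquad(s=1,\dots,N).
\]
The $g_s$ are independent with law $\gamma$, and $x=N^{-1/2}\sum_sg_s$.
We regard $L^2(\gamma)$ as a subspace of $L^2(\gamma^N)$ and extend $K$ and $\Sigma_\mu$ by zero on its complement.
For $j\le N$ and $v\in(\R^d)^{\otimes j}$, define the feature
\[
I_jv=\binom Nj^{-1/2}\sum_{s_1<\dots<s_j}\langle v,g_{s_1}\otimes\dots\otimes g_{s_j}\rangle .
\]
The range of $I_0$ consists of the constants.
Write $h_w(x)=\sum_jc_j(w)H_j(\theta\cdot x)$, where $\theta=u/\|u\|$, or any unit vector if $u=0$.

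\begin{lemma}\label{lem:lift}
The maps $I_j$ are isometries with orthogonal ranges, and $I_j^*h_w=\nu_jc_j(w)\theta^{\otimes j}$ for constants with $1-j^2/(2N)\le\nu_j^2\le1$.
Moreover, let $E\subset\R^d$, $V_0=\R$ and $V_j\subset V_{j-1}\otimes E$ be subspaces of dimension at most $D$.
Suppose each $V_j$ is given by an orthonormal basis written in the product basis of $V_{j-1}\otimes E$.
Then the features $I_jv$ of all basis vectors can be computed in $d\cdot\mathrm{poly}(N,D)$ operations.
\end{lemma}

The proof is in Appendix~\ref{app:lift}.
The features have unit variance at every degree.
Hence the operators $K_j=I_j^*KI_j$ can be estimated on such subspaces from polynomially many pairs (Lemma~\ref{lem:estimate}).

For a small universal constant $c_0$, set
\begin{equation}\label{eq:param}
\eps_1=\frac{c_0\eps^2}{\kappa},\quad
J=\lceil\eps_1^{-2}\rceil,\quad N=J^3,\quad
\eta=\frac{\eps_1}{J^2},\quad
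\Gamma=\Big(\frac J\eta\Big)^{C_1},\quad
\rho=\frac{\eta}{10\kappa\Gamma},
\end{equation}
where $C_1$ is the constant of Lemma~\ref{lem:gap} below.
Every estimate is symmetric and uses fresh pairs.
\begin{enumerate}
\item Estimate $K_1=\E[yy'xx'^\top]$ to error $\rho$ in operator norm.
Let $E$ be spanned by the orthonormal eigenvectors $e_i$ of the estimate whose eigenvalues exceed $2\rho$.
\item Put $V_0=\R$. For $j=1,\dots,J$, define $M_j$ on $U_j=V_{j-1}\otimes E$ by
\[
\langle v,M_jv\rangle=\langle v,K_jv\rangle+\sum_i\langle v\otimes e_i,K_{j+1}(v\otimes e_i)\rangle .
\]
Estimate $M_j$ to error $\rho$ in operator norm.
Let $V_j$ be spanned by the eigenvectors of the estimate whose eigenvalues exceed $2\rho$.
\item Let $\phi=(\phi_1,\dots,\phi_D)$ list the features of the basis vectors of $V_0,\dots,V_J$.
Estimate the matrix $M=(\langle\phi_a,K\phi_b\rangle)_{a,b}$ by $\hat M\succeq0$, to error $\rho$ in trace norm.
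\item Fix $S=\lceil2D/(\eps\rho^2)\rceil$ independent draws of $(\zeta_s)_{s\le N}$.
Let $\bar\phi(x)$ be the average of $\phi$ over these draws, and return $\hat k(x,x')=\bar\phi(x)^\top\hat M\bar\phi(x')$.
\end{enumerate}
The operators $K_1$ and $M_j$ are positive semidefinite with trace at most $1$.
So if the estimates have the stated accuracy, then $E$ and all $V_j$ have dimension at most $1/\rho$.
If some dimension is larger, the algorithm stops and returns $0$.

\subsection{Why the Discarded Features Are Not Needed}
A direction discarded at degree $j$ is lost at all higher degrees.
This would be fatal if a neuron were invisible at degree $j$ and important at a later one.
Single Hermite coefficients do vanish, but the next lemma shows that two consecutive ones cannot both be small unless the later ones are small too.

\begin{lemma}\label{lem:gap}
Every neuron satisfies $c_j(w)^2\le Cj^{-3/2}$ for $j\ge1$.
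Moreover, there is a universal constant $C_1$ such that for all $w$, all $\eta\in(0,1/2]$ and all $1\le j\le m\le J$,
\[
c_m(w)^2\le\eta+(J/\eta)^{C_1}\min\{c_1(w)^2,\ c_j(w)^2+c_{j+1}(w)^2\}.
\]
\end{lemma}

We prove this in Appendix~\ref{app:gap}.
For ReLU it follows from an explicit formula.
For tanh, two small coefficients would let a small perturbation create a double zero in a function whose zeros are forced to be simple.

The second issue is the width.
Since $\mu$ may be diffuse, the discarded eigenvalues may carry most of the trace, and individual neurons need not be approximated at all.
We control only the operator norm of what is discarded, through the inequality
\begin{equation}\label{eq:reduction}
\int A(w)\otimes\theta\theta^\top d\mu(w)\preceq\Big(\int A(w)\,d\mu(w)\Big)\otimes I
\qquad\text{for }A(w)\succeq0 .
\end{equation}
This is the reduction criterion for separable quantum states \citep{hh99}.
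It shows that an error made at one degree is not amplified at later degrees, so the errors only add up.

\begin{proposition}\label{prop:capture}
Suppose the estimates in Steps 1 and 2 have the stated accuracy.
Let $\Pi$ be the orthogonal projection of $L^2(\gamma^N)$ onto the span of $\phi_1,\dots,\phi_D$.
Then every $(\kappa,\rho^2)$-covered $\mu$ satisfies
\[
\|(I-\Pi)\Sigma_\mu(I-\Pi)\|_\op\le C\eps_1 .
\]
\end{proposition}

Appendix~\ref{app:capture} gives the details.

\section{Generalization Error of the Learned Kernel}\label{sec:transfer}
\citet{ts24} observed that noise pushes the kernel of the empirical risk minimizer toward large degrees of freedom.
The cause is that their objective multiplies each label by itself.
Our algorithm multiplies only distinct labels, and Theorem~\ref{thm:main}(iii) shows that the effect is absent.
Together with part (ii), this controls both bias and variance on a new task.

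\begin{theorem}\label{thm:transfer}
Suppose (ii) and (iii) of Theorem~\ref{thm:main} hold, and let $r\in[\eps,1]$.
Consider $m$ independent examples of any task with target $g$ and $|y|\le B$.
From these and $\hat k$ one can compute in polynomial time a predictor $\hat g$ with
\[
\E\|\hat g-g\|^2\le
2\inf_\mu\inf_{f\in\cH_\mu}\big\{\|g-f\|^2+\kappa r\|f\|_{\cH_\mu}^2\big\}
+\frac{B^2(d_r(K)+1)}{m}\Big(1+\log\Big(1+\frac2r\Big)\Big),
\]
where $\mu$ ranges over all $(\kappa,\lambda)$-covered first layers.
\end{theorem}

The proof is in Appendix~\ref{app:transfer}.
When $K=\Sigma_\mu$, this is the usual bias--variance bound of a learner who is told $k_\mu$, up to the logarithm.
In general $d_r(K)\le1/r$.
Thus, for constant $B$ and $\kappa$, every $g$ with $\|g\|^2_{\cH_\mu}\le R$ is learned to squared error $\delta$ from $\tilde O(R/\delta^2)$ examples of its own, provided $\eps\le\delta/(4\kappa R)$.
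This count does not involve $d$, and $g$ may be chosen adversarially.

\section{Necessity of the Assumptions}\label{sec:lower}
Task diversity cannot be dropped, because of the single-task hardness result of \citet{lzz24}.
Some condition on the activation is also needed.
A high-frequency cosine neuron, whose Hermite spectrum begins with a long gap, is already hard to learn from noisy labels \citep{szb21}.

We now show that the input distribution cannot be arbitrary.
In the problem of learning parities with noise (LPN), one receives samples $(z,e)$ with $z$ uniform on $\{\pm1\}^d$.
The label $e$ equals $\chi_S(z)=\prod_{a\in S}z_a$ with probability $3/4$, for a secret random set $S$.
The LPN assumption states that no polynomial-time algorithm distinguishes such samples from samples with uniformly random labels.

\begin{theorem}\label{thm:cube}
Replace $\gamma$ by the uniform distribution on $\{\pm1\}^d$.
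Under the LPN assumption, no polynomial-time algorithm given pairs returns, with probability $2/3$, an efficiently computable kernel with $\|\hat\Sigma-K\|_\hs\le d^{-4}$.
This holds even for binary labels and under the promise that $K=\Sigma_\mu/4$ for some distribution $\mu$ of tanh neurons with polynomially bounded weights.
\end{theorem}

The proof, in Appendix~\ref{app:cube}, hides $S$ in the parities of widely spread integer weights.
Finally, the dependence of the sample size on $d$ in Theorem~\ref{thm:main} is optimal, as shown in Appendix~\ref{app:samples}.

\begin{proposition}\label{prop:samples}
For Gaussian inputs, $(1,0)$-diverse tasks and a small constant $\eps$, every algorithm that achieves $\|\hat\Sigma-K\|_\hs\le\eps$ with probability $1/2$ needs $\Omega(d)$ pairs.
\end{proposition}

\section{Conclusion}
We showed that under Gaussian inputs, diverse tasks make the kernel of every two-layer mean-field network learnable in polynomial time, from a number of noisy examples linear in the dimension.
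Under standard cryptographic assumptions, this fails with a single task and fails on the Boolean cube.
It remains open whether the MFLD, or another gradient method on the network itself, can match this guarantee.

\appendix
\section{Auxiliary Lemmas}
Throughout the appendix, $Z\sim N(0,1)$.

\begin{lemma}\label{lem:hermite}
For all $m\ge0$, $z\in\R$ and $v>0$:
\begin{enumerate}
\item[(a)] $|H_m(z)|\le e^{z^2/4}$ and $|\varphi_v^{(m)}(z)|\le v^{-(m+1)/2}\sqrt{m!}\,e^{-z^2/(4v)}$;
\item[(b)] $H_m(z)^2+H_{m+1}(z)^2\ge1/(2m+2)$;
\item[(c)] $c(m+1)^{-1/4}\le\E|Z|^m/\sqrt{m!}\le\min\{1,C(m+1)^{-1/4}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first bound in (a) is Cram\'er's inequality in the form of \citet{indritz61}.
The second follows by scaling from $\varphi^{(m)}=(-1)^m\sqrt{m!}H_m\varphi$.
For (b), the Christoffel--Darboux formula gives
\[
1\le\sum_{i\le m}H_i^2=(m+1)(H_m^2+H_{m+1}^2)-\sqrt{m+1}\,zH_mH_{m+1}.
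\]
If $|z|\le2\sqrt{m+1}$, the last term has absolute value at most $(m+1)(H_m^2+H_{m+1}^2)$.
Otherwise $z$ lies beyond all zeros of $H_m$ and $H_{m+1}$, so $zH_mH_{m+1}>0$.
For (c), $(\E|Z|^m)^2/m!$ equals the Wallis integral $\frac2\pi\int_0^{\pi/2}\sin^mt\,dt$.
\end{proof}

\begin{lemma}[Laguerre's rule of signs; \citealp{ps76}, Part V]\label{lem:laguerre}
Let $\psi\not\equiv0$ be bounded and continuous on $(0,\infty)$, with at most $n$ sign changes.
Then its Laplace transform has at most $n$ zeros in $(0,\infty)$, counted with multiplicity.
\end{lemma}

\begin{lemma}[Two-constants theorem; \citealp{ransford95}, Section 4.3]\label{lem:two}
There is $c\in(0,1)$ with the following property.
If $F$ is holomorphic with $|F|\le1$ on the disc $|v-3/4|<1/2$, and $|F|\le\delta\le1$ on $[1/3,1/2]$, then $|F(1)|\le\delta^c$.
\end{lemma}

For a bounded map $F$ from neurons to a Hilbert space, define
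\[
\|F\|_\mu^2=\Big\|\int F(w)\otimes F(w)\,d\mu(w)\Big\|_\op
=\sup_{\|v\|\le1}\int\langle v,F\rangle^2d\mu
=\sup_{\|a\|_{L^2(\mu)}\le1}\Big\|\int aF\,d\mu\Big\|^2 .
\]

\begin{lemma}\label{lem:norm}
(a) $\|F\|_\mu\le\sup_w\|F(w)\|$.
(b) If the $F_i$ take values in fixed, mutually orthogonal subspaces, then $\|\sum_iF_i\|_\mu^2\le\sum_i\|F_i\|_\mu^2$.
(c) For the tensor product of two maps, $\|F\otimes G\|_\mu\le\|F'\|_\mu$, where $F'(w)=\|G(w)\|F(w)$.
\end{lemma}
\begin{proof}
Parts (a) and (b) follow from the two suprema above.
For (c), the rank-one operator of $G(w)$ is at most $\|G(w)\|^2I$.
Tensor this inequality with the rank-one operator of $F(w)$ and integrate, as in \eqref{eq:reduction}.
\end{proof}

\begin{lemma}\label{lem:estimate}
Let $\alpha,\delta\in(0,1/2)$, and let $\psi_1,\dots,\psi_D$ be fixed orthonormal functions in $L^2(\gamma^N)$ that we can evaluate.
From $\mathrm{poly}(D/(\alpha\delta))$ pairs one can compute a positive semidefinite matrix within $\alpha$ of $(\langle\psi_a,K\psi_b\rangle)_{a,b}$ in trace norm.
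From $d\cdot\mathrm{poly}(1/(\alpha\delta))$ pairs one can compute a symmetric matrix within $\alpha$ of $K_1$ in operator norm.
Each estimate succeeds with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $[y]$ be $y$ clipped to $[-B,B]$, and let $f_B$ be the target of the task with clipped labels.
Then $\E\|f-f_B\|^2\le\E[y^21_{|y|>B}]\le B^{-2}$.
Hence $K^B=\E[f_B\otimes f_B]$ satisfies $\|K-K^B\|_1\le2/B$.

Split the two inputs of a pair independently into $g=(g_s)_s$ and $g'=(g'_s)_s$, and put $Y=[y][y']\psi(g)\psi(g')^\top$.
The two examples are independent given the task, so $\E Y_{ab}=\langle\psi_a,K^B\psi_b\rangle$.
Since $g$ and $g'$ are independent, $\E\|Y\|_\hs^2\le B^4D^2$.
By Chebyshev's inequality, the average of $n$ copies has Hilbert--Schmidt error at most $2/B+B^2D/\sqrt{n\delta}$ with probability $1-\delta$.
Projecting onto the positive semidefinite cone does not increase this error, and passing to the trace norm costs a factor $\sqrt D$.
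Taking $B=4\sqrt D/\alpha$ proves the first claim.

For $K_1$, take $\psi(g)=x$ and $B=4/\alpha$.
For unit vectors $v,v'$, the variable $v^\top Yv'$ has subexponential norm at most $CB^2$.
Apply Bernstein's inequality and a union bound over $1/4$-nets of the sphere.
For $n\ge d+\log(1/\delta)$, the average is within $CB^2\sqrt{(d+\log(1/\delta))/n}$ of its mean in operator norm, with probability $1-\delta$.
Symmetrizing completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}
The monomials $(g_{s_1})_{a_1}\cdots(g_{s_j})_{a_j}$ with $s_1<\dots<s_j$ are orthonormal over all choices of $j$, $(s_i)$ and $(a_i)$.
Thus the $I_j$ are isometries with orthogonal ranges.

Weighting by $e^{t\theta\cdot x-t^2/2}=\sum_mt^mH_m(\theta\cdot x)/\sqrt{m!}$ shifts each $g_s$ by $t\theta/\sqrt N$ and keeps them independent.
Comparing powers of $t$ gives
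\[
\E[H_m(\theta\cdot x)\,g_{s_1}\otimes\dots\otimes g_{s_j}]=1_{m=j}\sqrt{j!}\,N^{-j/2}\theta^{\otimes j}.
\]
So $I_j^*h_w=\nu_jc_j\theta^{\otimes j}$, where $\nu_j^2=\binom Njj!N^{-j}=\prod_{i<j}(1-i/N)\ge1-j^2/(2N)$.

Let $A_j$ be the matrix whose rows are the basis vectors of $V_j$, written in the product basis.
Let $g_s^E$ be the coordinates of the projection of $g_s$ onto $E$.
Set $X_0^{(s)}=1$ for all $s$, set $X_j^{(0)}=0$ for $j\ge1$, and compute
\[
X_j^{(s)}=X_j^{(s-1)}+A_j\big(X_{j-1}^{(s-1)}\otimes g_s^E\big).
\]
By induction, $X_j^{(s)}$ lists the inner products of the basis vectors of $V_j$ with $\sum_{s_1<\dots<s_j\le s}g_{s_1}\otimes\dots\otimes g_{s_j}$.
The features are $\binom Nj^{-1/2}X_j^{(N)}$. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
We may assume $s=\|u\|>0$, and we put $t=b/s$.
Then $c_j=\E[\sigma(Z)H_j(Z)]=\E[\sigma^{(j)}(Z)]/\sqrt{j!}$, where either $\sigma(z)=\tanh(s(z+t))$, or $\sigma(z)=s\max\{z+t,0\}$ with $s\le1$.
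Since $c_m^2\le1$, the second claim follows once we show that
\begin{equation}\label{eq:goal}
c_m^2>\eta\quad\Longrightarrow\quad\min\{c_1^2,\ c_j^2+c_{j+1}^2\}\ge(\eta/J)^C .
\end{equation}
Note that the hypothesis gives $|c_m|>\eta$.

The function $\sigma$ is nondecreasing, so $c_1=\E|\sigma'|$.
For ReLU, the Gaussian Poincar\'e inequality gives $\operatorname{Var}\sigma\le\E\sigma'^2\le c_1$.
For tanh, its $L^1$ form gives $\operatorname{Var}\sigma\le2\E|\sigma-\E\sigma|\le\sqrt{2\pi}\,c_1$.
In both cases $c_1\ge c_m^2/3$, which settles the term $c_1^2$ in \eqref{eq:goal}.

\paragraph{ReLU.}
For $i\ge2$ we have $|c_i|=s\varphi(t)|H_{i-2}(t)|/\sqrt{i(i-1)}$.
By Lemma~\ref{lem:hermite}(a), $|c_i|\le se^{-t^2/4}/\sqrt{i(i-1)}$, which gives the decay bound.
The case $m=1$ of \eqref{eq:goal} is trivial.
For $m\ge2$ we get $se^{-t^2/4}>\eta$, and so $s\varphi(t)\ge c\eta^2$ because $s\le1$.
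For $j\ge2$, Lemma~\ref{lem:hermite}(b) then yields $c_j^2+c_{j+1}^2\ge c\eta^4/J^3$.
For $j=1$, use $c_2=s\varphi(t)/\sqrt2$.

\paragraph{Tanh.}
Let $\ell(z)=\frac s2\cosh^{-2}(sz)$ be the logistic density, so that $\sigma'(z)=2\ell(z+t)$.
With $q=\pi/(2s)$, its Fourier transform is $\hat\ell(\omega)=q\omega/\sinh(q\omega)$, and
\[
e^{-q|\omega|}\le\hat\ell(\omega)\le\min\{1,2e^{-q|\omega|/2}\}.
\]
Put $a_i=(\varphi*\ell)^{(i)}(t)/\sqrt{i!}$, so that $c_{i+1}=2a_i/\sqrt{i+1}$.
Fourier inversion gives
\begin{equation}\label{eq:fourier}
|a_i|\le\E[|Z|^i\hat\ell(Z)]/\sqrt{i!}.
\end{equation}
By Lemma~\ref{lem:hermite}(c), $|a_i|\le\min\{1,C(i+1)^{-1/4}\}$, which gives the decay bound.

Now assume $c_m^2>\eta$.
Put $n=j-1$ and $k=m-1$, so that $n\le k<J$ and $|a_k|\ge\eta/2$.
Define
\[
\delta=4\sqrt{n+1}\,\big(|a_n|+\sqrt{n+1}\,|a_{n+1}|\big),\qquad L=\lceil\log_2(4/\eta)\rceil .
\]
It suffices to prove $\delta\ge(\eta/J)^C$, and we may assume $\delta\le1$.

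\emph{Step 1: small perturbations create no double zero.}
Let $\mathcal P$ be the set of $n$-th derivatives $p$ of real Schwartz functions that satisfy $|p|+|p'|\le\varphi/(4\sqrt{n+1})$.
For $p\in\mathcal P$, put $f_p=\varphi^{(n)}/\sqrt{n!}+p$.
By Lemma~\ref{lem:hermite}(b), $|f_0|+|f_0'|\ge\varphi/(2\sqrt{n+1})$, so all zeros of $f_p$ are simple.
They lie in the compact set $\{|H_n|\le1/4\}$.
Their number is therefore constant along the segment from $0$ to $p$, and it equals $n$.

Let $F=f_p*\ell$.
With $X=e^{2sx}$ and $Y=e^{2sy}$ we have
\[
\ell(x-y)=\frac{2sXY}{(X+Y)^2},\qquad\text{hence}\qquad
F(x)=X\int_0^\infty e^{-rX}\,r\int_0^\infty e^{-rY}f_p\Big(\frac{\log Y}{2s}\Big)\,dY\,dr .
\]
The inner integral times $r$ is bounded.
Applying Lemma~\ref{lem:laguerre} twice shows that $F$ has at most $n$ real zeros, counted with multiplicity.
On the other hand, $F$ is the $n$-th derivative of a Schwartz function.
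It is thus orthogonal to all polynomials of degree less than $n$, so it changes sign at least $n$ times.
Therefore every real zero of $F$ is simple.

\emph{Step 2: duality.}
By Step 1, $(F(t),F'(t))\ne0$ for every $p\in\mathcal P$.
That is, the symmetric convex set $\{((p*\ell)(t),(p'*\ell)(t)):p\in\mathcal P\}\subset\R^2$ does not contain $-(a_n,\sqrt{n+1}\,a_{n+1})$.
Separating this point from the set gives a unit vector $(\alpha,\beta)$ for which the functional $\Lambda(p)=\alpha(p*\ell)(t)+\beta(p'*\ell)(t)$ satisfies
\begin{equation}\label{eq:dual}
|\Lambda(p)|\le\delta\,\sup_z\frac{|p(z)|+|p'(z)|}{\varphi(z)}
\end{equation}
whenever $p$ is the $n$-th derivative of a real Schwartz function and the supremum is finite.

\emph{Step 3: the case $k\le L$.}
For $i\ge n$, let $B_i(v)=\Lambda(\varphi_v^{(i)})/\sqrt{i!}$.
By Fourier inversion, $B_i$ extends holomorphically to $\operatorname{Re}v>0$, with $|B_i|\le C^{i+1}$ for $\operatorname{Re}v\ge1/4$.
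For $v\in[1/3,1/2]$, inequality \eqref{eq:dual} and Lemma~\ref{lem:hermite}(a) give $|B_i(v)|\le C^{i+1}\delta$.
Lemma~\ref{lem:two} then bounds $B_i(1)$:
\[
|\alpha a_i+\beta\sqrt{i+1}\,a_{i+1}|\le\delta_1:=C^L\delta^c\qquad(n\le i<2L).
\]

Suppose first that $|\alpha|\ge\sqrt{8L}\,|\beta|$.
Then $|\alpha|\ge1/2$ and $|a_i|\le|a_{i+1}|/2+2\delta_1$.
Going down from $|a_{2L}|\le1$ gives $|a_k|\le2^{-L}+4\delta_1$.

Otherwise $|\beta|\ge1/(3\sqrt L)$ and $|a_{i+1}|\le\sqrt{8L/(i+1)}\,|a_i|+3\sqrt L\,\delta_1$.
A product of $r$ consecutive factors $\sqrt{8L/(i+1)}$ is at most $\sqrt{(8L)^r/r!}\le e^{4L}$.
Going up from $|a_n|\le\delta$ gives $|a_k|\le e^{4L}(\delta+3L^{3/2}\delta_1)$.

Since $|a_k|\ge\eta/2$ and $2^{-L}\le\eta/4$, both cases give $\eta/4\le C^L\delta^c$.
Hence $\delta\ge\eta^C$.

\emph{Step 4: the case $k>L$.}
We first bound $q$ and $t$.
Splitting \eqref{eq:fourier} at $|Z|=\sqrt k/4$ and using $k^k\le e^kk!$ gives $\eta/2\le2^{-k}+2e^{-q\sqrt k/8}$.
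Hence $q\sqrt k\le8\log(8/\eta)$.

Let $R=4\sqrt{L+1}$ and suppose $|t|>2R$.
For complex $|z|\le R$, the point $s(z+t)$ lies in the double sector $|\operatorname{Im}|\le|\operatorname{Re}|$.
In this sector $\tanh$ is holomorphic and bounded by $2$.
By Cauchy's estimates, the $i$-th Taylor coefficient of $\sigma$ at $0$ is at most $2R^{-i}$.
Let $P$ be the Taylor polynomial of degree $L$.
Treating $|z|\le R/2$ and $|z|>R/2$ separately, we obtain $|\sigma(z)-P(z)|\le5(2|z|/R)^{L+1}$ for all real $z$.
Since $\E Z^{2L+2}\le(L+1)^{L+1}$ and $m>L$, this gives $|c_m|\le\|\sigma-P\|\le5\cdot2^{-L-1}<\eta$, a contradiction.
Hence $t^2\le64(L+1)$.

Now apply \eqref{eq:dual} to $p_i(z)=\varphi_{1/4}^{(i)}(z-t)/\sqrt{i!}$ for $i\in\{n,n+1\}$.
By Lemma~\ref{lem:hermite}(a) and $(z-t)^2\ge z^2/2-t^2$,
\[
|\Lambda(p_i)|\le C\delta\,2^n\sqrt{n+2}\,e^{t^2}.
\]
We also have $\Lambda(p_i)=(\alpha b_i+\beta b_{i+1})/\sqrt{i!}$, where $b_i=(\varphi_{1/4}*\ell)^{(i)}(0)$.
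By symmetry, $b_i=0$ for odd $i$.
For even $i$,
\[
|b_i|=\frac{2^{i+1}}{\sqrt{2\pi}}\,\E[Z^i\hat\ell(2Z)]
\ge c\,2^i\,\E[Z^i]\,e^{-2q\sqrt{i+1}} .
\]
Here we used Jensen's inequality for the law with density proportional to $z^i\varphi(z)$, whose second moment is $i+1$.
So one of $\Lambda(p_n),\Lambda(p_{n+1})$ involves only $\alpha$, and the other involves only $\beta$.
Since $\max\{|\alpha|,|\beta|\}\ge1/\sqrt2$, Lemma~\ref{lem:hermite}(c) gives
\[
\delta\ge\frac{c}{n+3}\,e^{-t^2-2q\sqrt{n+3}} .
\]
As $n+3\le4k$, the bounds on $t$ and $q$ yield $\delta\ge(\eta/J)^C$. \qed

\subsection{Proof of Proposition~\ref{prop:capture}}\label{app:capture}
The quantity to be bounded is $\|(I-\Pi)h_w\|_\mu^2$.
Let $\Pi_0$ be the projection onto the sum of the ranges of $I_0,\dots,I_J$.
By Lemmas~\ref{lem:lift} and~\ref{lem:gap}, every neuron satisfies
\[
\|(I-\Pi_0)h_w\|^2=\sum_{j>J}c_j^2+\sum_{j\le J}(1-\nu_j^2)c_j^2\le\frac C{\sqrt J}+\frac{J^2}{2N}\le C\eps_1 .
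\]
Let $P_m$ be the projection onto $V_m$.
Lemma~\ref{lem:norm}(a) and (b) give
\begin{equation}\label{eq:sum}
\|(I-\Pi)h_w\|_\mu^2\le C\eps_1+\sum_{m=1}^J\|c_m(I-P_m)\theta^{\otimes m}\|_\mu^2 .
\end{equation}
Let $W_j$ be the orthogonal complement of $V_j$ in $U_j$.
The complement of $V_m$ in $(\R^d)^{\otimes m}$ is the orthogonal sum of the $2m$ spaces
\[
E^{\otimes(j-1)}\otimes E^\perp\otimes(\R^d)^{\otimes(m-j)}
\qquad\text{and}\qquad
W_j\otimes E^{\otimes(m-j)},\qquad j=1,\dots,m .
\]
Indeed, those of the first kind make up the complement of $E^{\otimes m}$.
Those of the second kind arise by repeated use of $V_{j-1}\otimes E=V_j\oplus W_j$.
We show that the component of $c_m\theta^{\otimes m}$ in each space has $\|\cdot\|_\mu^2\le2\eta$.
Write $\theta=\theta_E+\theta_\perp$ with $\theta_E\in E$ and $\theta_\perp\in E^\perp$.

For the first kind, Lemma~\ref{lem:norm}(c) bounds this quantity by $\|c_m\theta_\perp\|_\mu^2$.
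For a unit vector $v\in E^\perp$, Step 1 of the algorithm ensures $\langle v,K_1v\rangle\le3\rho$.
Using Lemma~\ref{lem:gap}, $\nu_1=1$ and the fact that $\mu$ is covered,
\[
\int c_m^2\langle v,\theta\rangle^2d\mu
\le\eta+\Gamma\langle I_1v,\Sigma_\mu I_1v\rangle
\le\eta+\Gamma(3\kappa\rho+\rho^2)\le2\eta .
\]

For the second kind, Lemma~\ref{lem:norm}(c) bounds it by the supremum over unit vectors $v\in W_j$ of
\[
\int c_m^2\|\theta_E\|^{2(m-j)}\langle v,\theta^{\otimes j}\rangle^2d\mu .
\]
We have $c_m^2\|\theta_E\|^{2(m-j)}\le\eta+\Gamma(c_j^2+c_{j+1}^2\|\theta_E\|^2)$.
This is trivial for $m=j$ and follows from Lemma~\ref{lem:gap} for $m>j$.
Step 2 of the algorithm ensures $\langle v,M_jv\rangle\le3\rho$.
Since $\nu_j^2,\nu_{j+1}^2\ge1/2$ and $\|\theta_E\|^2=\sum_i\langle e_i,\theta\rangle^2$,
\begin{align*}
\int(c_j^2+c_{j+1}^2\|\theta_E\|^2)\langle v,\theta^{\otimes j}\rangle^2d\mu
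&\le2\langle I_jv,\Sigma_\mu I_jv\rangle
+2\sum_i\langle I_{j+1}(v\otimes e_i),\Sigma_\mu I_{j+1}(v\otimes e_i)\rangle\\
&\le2\kappa\langle v,M_jv\rangle+2\rho^2(1+\dim E)\le10\kappa\rho .
\end{align*}
So the supremum is at most $\eta+10\Gamma\kappa\rho=2\eta$.

There are at most $2J^2$ spaces in total.
By Lemma~\ref{lem:norm}(b), the sum in \eqref{eq:sum} is at most $4J^2\eta=4\eps_1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
To estimate $M_j$, we estimate $K$ on $I_j(U_j)$ and on $I_{j+1}(U_j\otimes E)$, each to error $\rho/2$ in trace norm.
This suffices because a partial trace does not increase the trace norm.
Both spaces have dimension at most $\rho^{-3}$, and Lemma~\ref{lem:lift} evaluates their features.
We apply Lemma~\ref{lem:estimate} to each of the $2J+2$ estimates, conditionally on the earlier ones, with $\delta=\eps/(4J+4)$.
With probability at least $1-\eps/2$, all of them succeed.
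All parameters in \eqref{eq:param} and their inverses are polynomially bounded in $\kappa/\eps$.
So for $C_0$ large enough, the resource bounds hold and $\lambda\le\rho^2$.

Let $P$ be conditional expectation given $x$, which is the orthogonal projection onto $L^2(\gamma)$.
Define $\Phi\beta=\beta\cdot\phi$ and $\bar\Phi\beta=\beta\cdot\bar\phi$ for $\beta\in\R^D$.
Then $\Phi$ is an isometry, $\hat\Sigma=\bar\Phi\hat M\bar\Phi^*$, and
\[
K':=P\Pi K\Pi P=(P\Phi)M(P\Phi)^* .
\]
Each feature has unit norm, so $\E\|\bar\Phi-P\Phi\|_\hs^2\le D/S$.
By Markov's inequality, $\|\bar\Phi-P\Phi\|_\op\le\rho$ with probability at least $1-\eps/2$.
Since $\|M\|_1\le1$ and $\|\hat M-M\|_1\le\rho$, we obtain
\begin{equation}\label{eq:close}
\|\hat\Sigma-K'\|_1\le7\rho .
\end{equation}
For a covered $\mu$, Proposition~\ref{prop:capture} gives $\Delta:=\|(I-\Pi)\Sigma_\mu^{1/2}\|_\op^2\le Cc_0\eps^2/\kappa$.
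In what follows, $c_0$ is taken small enough.

(i) If $K\preceq\kappa\Sigma_\mu+\lambda$, then $\|(I-\Pi)K^{1/2}\|_\op^2\le\kappa\Delta+\lambda$. Hence
\[
\|K-\Pi K\Pi\|_\hs\le2\|(I-\Pi)K^{1/2}\|_\op\|K^{1/2}\|_\hs\le2\sqrt{\kappa\Delta+\lambda}.
\]
As $K=PKP$, the same bound holds for $\|K-K'\|_\hs$.
With \eqref{eq:close} this gives $\|\hat\Sigma-K\|_\hs\le\eps$.

(ii) Since $\|\Sigma_\mu\|_\op\le1$, we have $\|\Sigma_\mu-\Pi\Sigma_\mu\Pi\|_\op\le2\sqrt\Delta$.
Thus $\Sigma_\mu\preceq\kappa\Pi K\Pi+\lambda+2\sqrt\Delta$.
Multiplying by $P$ on both sides and using \eqref{eq:close},
\[
\Sigma_\mu\preceq\kappa\hat\Sigma+7\kappa\rho+\lambda+2\sqrt\Delta\preceq\kappa\hat\Sigma+\eps .
\]

(iii) The map $P\Pi$ is a contraction, so the $i$-th eigenvalue of $K'$ is at most that of $K$.
By Lidskii's inequality and \eqref{eq:close}, the eigenvalue sequences of $\hat\Sigma$ and $K'$ are within $7\rho\le\eps$ in $\ell^1$.
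Both claims follow, because $z\mapsto z/(z+r)$ is increasing and $1/r$-Lipschitz on $[0,\infty)$. \qed

\subsection{Proof of Corollary~\ref{cor:smoothed}}\label{app:smoothed}
Let $f_t=f_t^\circ+\tau\xi_t$ and $K=\frac1T\sum_tf_t\otimes f_t$.
Its mean is $\bar K=K^\circ+\tau^2\Sigma_\mu$, and \eqref{eq:rkhs} gives $\tau^2\Sigma_\mu\preceq\bar K\preceq2R\Sigma_\mu$.
Since $f_t^\circ(x)^2\le Rk_\mu(x,x)$ and $\E k_\mu(x,x)^2\le3$, we have $\E f_t(x)^4\le CR^2$.
By independence, $\E\|K-\bar K\|_\hs^2\le CR^2/T$.

By Markov's inequality, with probability at least $1-\eps/2$ over the $\xi_t$, we have $\|K-\bar K\|_\hs\le CR/\sqrt{\eps T}$ and $\E[y^4]\le A^4:=CR^2/\eps$.
Divide the labels by $A$, and apply Theorem~\ref{thm:main} with $\kappa=2RA^2/\tau^2$ and accuracy $\eps/(2A^2)$.
Let $\lambda$ be the resulting tolerance.
The lower bound on $T$ ensures $\|K-\bar K\|_\hs\le\min\{\tau^2\lambda,\eps/2\}$, so the rescaled tasks are $(\kappa,\lambda)$-diverse over $\mu$.
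Multiplying the output by $A^2$ and using part (i) proves the claim. \qed

\section{Proofs for Section~\ref{sec:transfer}}
\subsection{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
Let $\psi=\hat M^{1/2}\bar\phi$.
The forecaster of \citet[Theorem 1]{vovk01} with parameter $mr$ predicts
\[
\hat g_i(x)=\psi(x)^\top\Big(mrI+\psi(x)\psi(x)^\top+\sum_{l<i}\psi(x_l)\psi(x_l)^\top\Big)^{-1}\sum_{l<i}y_l\psi(x_l).
\]
For every $\beta$ and every sequence with $|y_i|\le B$, it satisfies
\[
\sum_{i\le m}(\hat g_i(x_i)-y_i)^2\le\sum_{i\le m}(\beta\cdot\psi(x_i)-y_i)^2+mr\|\beta\|^2
+B^2\log\det\Big(I+\frac1{mr}\sum_{i\le m}\psi(x_i)\psi(x_i)^\top\Big).
\]
Let $\hat g=\frac1m\sum_i\hat g_i$.
Taking expectations and using the concavity of $\log\det$,
\[
\E\|\hat g-g\|^2\le\min_\beta\{\|\beta\cdot\psi-g\|^2+r\|\beta\|^2\}+\frac{B^2}m\log\det(I+\hat\Sigma/r).
\]
We have $\log(1+z)\le\frac z{1+z}(1+\log(1+z))$ for $z\ge0$, and $\|\hat\Sigma\|_\op\le2$.
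So the log-determinant is at most $d_r(\hat\Sigma)(1+\log(1+2/r))$, and (iii) gives $d_r(\hat\Sigma)\le d_r(K)+1$.

Let $\mu$ be covered and $f\in\cH_\mu$.
By \eqref{eq:rkhs}, (ii) and $r\ge\eps$, we have $f\otimes f\preceq\kappa\|f\|_{\cH_\mu}^2(\hat\Sigma+r)$. Hence
\[
\min_\beta\{\|\beta\cdot\psi-f\|^2+r\|\beta\|^2\}=r\langle f,(\hat\Sigma+r)^{-1}f\rangle\le\kappa r\|f\|_{\cH_\mu}^2 .
\]
The theorem follows from $\|\beta\cdot\psi-g\|^2\le2\|\beta\cdot\psi-f\|^2+2\|g-f\|^2$. \qed

\section{Proofs for Section~\ref{sec:lower}}
\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}
Given $S$, draw $u_1,\dots,u_d$ independently from $\mathrm{Binomial}(2d,1/2)-d$, conditioned to be odd for $a\in S$ and even for $a\notin S$.
Draw $b$ uniformly from the $2d^2$ half-integers in $(-d^2,d^2)$.
Let $\mu$ be the law of the neuron $\tanh(d(u\cdot x+b))$.
On the cube, this neuron is within $2e^{-d}$ of $\operatorname{sign}(u\cdot x+b)$.
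A task has target $\pm h_w/2$, with $w\sim\mu$ and a uniform sign, and has labels in $\{\pm1\}$.
Then $K=\Sigma_\mu/4$.

Fix $x\ne x'$ at Hamming distance $n$.
Let $z$ be their coordinatewise product, and let $Q=u\cdot(x-x')/2\in\mathbb Z$.
Since $|u\cdot x|,|u\cdot x'|\le d^2$, exactly $2|Q|$ values of $b$ separate the two inputs. Thus
\[
k_\mu(x,x')=1-\frac{2\E|Q|}{d^2}+O(e^{-d}),\qquad
\E|Q|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\E\cos(Q\omega)}{1-\cos\omega}\,d\omega ,
\]
where the second identity is Fej\'er's integral.
Put $p=\cos^{2d}(\omega/2)$ and $q=\sin^{2d}(\omega/2)$.
The characteristic function of $\pm u_a$ is $p-q$ for $a\in S$ and $p+q$ otherwise.
Mult over the $n$ coordinates where $x$ and $x'$ differ, and use $p+q\le1$, to get
\[
|\E\cos(Q\omega)-p^n-\chi_S(z)q^n|\le n\min\{p,q\}\le d\,2^{-d}(1-\cos\omega).
\]
Therefore
\[
k_\mu(x,x')=k_0(n)+\chi_S(z)k_1(n)+O(2^{-d}),
\]
where
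\[
k_0(n)=1-\frac1{\pi d^2}\int_{-\pi}^\pi\frac{1-p^n}{1-\cos\omega}\,d\omega,\qquad
k_1(n)=\frac1{\pi d^2}\int_{-\pi}^\pi\frac{q^n}{1-\cos\omega}\,d\omega .
\]
Both integrands are trigonometric polynomials that do not depend on $S$, so $k_0$ and $k_1$ are efficiently computable.
We have $q^n\ge c$ for $\pi-1/d\le\omega\le\pi$, and so $cd^{-3}\le k_1\le d^{-2}$.
It follows that $|k_0|\le2$ for large $d$.

Given an LPN sample $(z,e)$, draw $x$ and $y$ uniformly and let $x'$ be the coordinatewise product of $x$ and $z$.
Choose $y'\in\{\pm1\}$ so that $yy'$ is independent of $y$ and has mean $(k_0(n)+2ek_1(n))/4$.
We ignore the event $x=x'$, which has probability $2^{-d}$.
Since $\E[e\mid z]=\chi_S(z)/2$, we get $\E[yy'\mid x,x']=k_\mu(x,x')/4+O(2^{-d})$.
In a true pair, the labels are invariant under a joint sign change, so their law given the inputs is determined by this expectation.
Hence each simulated pair is within $O(2^{-d})$ of a true pair in total variation.

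If the learner succeeds, then by Markov's inequality $\operatorname{sign}(4\hat k(x,x')-k_0(n))=\chi_S(z)$ on all but an $O(d^{-2})$ fraction of $(x,x')$.
This predicts fresh LPN labels with accuracy $3/4-o(1)$.
Uniformly random labels cannot be predicted with accuracy above $1/2$.
Measuring the accuracy on fresh samples therefore distinguishes the two cases. \qed

\subsection{Proof of Proposition~\ref{prop:samples}}\label{app:samples}
Take $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value.
For each such $\theta$, let the only task have target $h_\theta(x)=\tanh(\theta\cdot x)$ and labels in $\{\pm1\}$.
Then $K=h_\theta\otimes h_\theta$ is the kernel operator of a single neuron.
Since $h_\theta$ has mean zero, its Hermite expansion gives $|\langle h_\theta,h_{\theta'}\rangle|\le\|h_\theta\|^2/2$ for $\theta\ne\theta'$.
The operators are thus separated by a constant in Hilbert--Schmidt norm, and a successful learner identifies $\theta$.

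The inputs are independent of $\theta$, and the labels of $n$ pairs take at most $4^n$ values.
So for uniformly random $\theta$ the success probability is at most $4^ne^{-cd}$, which forces $n=\Omega(d)$. \qed

\end{document}
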